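# Optimal Subadditive Duals Cannot Be Compressed

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been proposed to open mixed-integer programs, and the training of binarized neural networks in particular, to backpropagation by passing to a tame, finitely parametrized subadditive dual. We show that this can take exponentially many parameters, whichever optimal dual function is chosen. For a nice conic program with $O(n)$ variables and constraints, every computational graph that evaluates an optimal dual function has at least $2^n$ real parameters, and $2^n$ suffice. The graph may have any size and depth. It may use algebraic operations, rounding, exponentials, logarithms, and implicit layers that solve exponential equations in fewer than $n$ unknowns. The data are integers except for one real number, which only has to avoid a countable set.

For binarized networks with three neurons, we also show that certifying any positive training loss can require exponentially many affine pieces, and is in general at least as hard as factoring.

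## Introduction

Subadditive duality has recently been used to bring gradient methods to mixed-integer programs (MIPs). Chételat and Lodi (2023) train subadditive networks end to end. Aspman, Korpas and Marecek (2024) argue that *nice* conic MIPs, which include the training of binarized neural networks (BNNs), have duals definable in an o-minimal structure. They suggest describing the dual function by finitely many real parameters and fitting these by automatic differentiation. Their main open question is how efficiently such a function can be constructed.

Here, we show that the function may have no short description at all. We give a family of nice programs for which the least number of parameters is exactly the number of feasible integer assignments (Theorem 2). No finite set of additional operations definable in the o-minimal structure $\mathbb R_{\exp}$ saves more than a constant number of parameters (Corollary 1).

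The closest earlier lower bounds restrict the way in which the function is built. Those of Pudlák (1997) and Dash (2010) concern derivations by cutting planes, and those of Hertrich and Loho (2024) concern monotone and input-convex networks. For general ReLU networks, Black et al. (2026) obtain exponential bounds for non-explicit functions by counting. Krishnan and Mossel (2026) use linear independence over $\mathbb Q$ to obtain $\text{width}^{\text{depth}}=\Omega(2^n)$ for an explicit function, which is no constraint at depth $n$. We know of no earlier superpolynomial bound that covers every optimal dual function and every depth.

The proof has two steps. First, we join a convex program to its own dual, so that subadditivity prescribes $2^n$ values of every optimal dual function. Second, we show that each of these values costs one parameter. Counting parameters by transcendence degree is classical (Bürgisser, Clausen and Shokrollahi 1997, Ch. 5), but it fails once exponentials can create new transcendental numbers. We use instead the predimension of exponential fields (Zilber 2005; Kirby 2010). The nearest precedent is the proof, under Schanuel's conjecture, that a single root of an exponential equation has no closed form (Lin 1983; Chow 1999).

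We then treat BNNs, for which we bound all dual functions that certify a positive loss. This part adapts feasible interpolation (Krajíček 1997; Pudlák 1997), with a gadget in the spirit of Blum and Rivest (1992).

## Background

We recall subadditive duals, fix the model of computation, and state the facts that we need about exponential fields and BNNs.

**Subadditive dual.** For a regular cone $K$, a conic MIP is

$$z^*=\inf\{c^Tx+g^Ty:\ Ax+Gy\succeq_K b,\ x\in\mathbb Z^{n_1},\ y\in\mathbb R^{n_2}\}.\tag{1}$$

For $\xi=(x,y)$ with $x$ integral, we write $\mathcal A\xi=Ax+Gy$ and $\operatorname{cost}(\xi)=c^Tx+g^Ty$. All our programs are feasible and have lower and upper bounds on every variable among their rows. The conic dual of the relaxation is then feasible, so they are nice in the sense of Aspman et al.

A real-valued function $f$ is *dual feasible* if it is subadditive and $K$-non-decreasing, $f(0)=0$, and

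$$f(\pm A^j)=\pm c_j,\qquad \bar f(\pm G^j)=\pm g_j$$

for all columns, where $\bar f(u)=\limsup_{t\downarrow0}f(tu)/t$. It is *optimal* if also $f(b)=z^*$. Nice programs have optimal dual functions (Kocuk and Morán 2019). Dual feasibility does not involve $b$, so weak duality (Morán, Dey and Vielma 2012) gives $f(u)\le\operatorname{cost}(\xi)$ whenever $\mathcal A\xi\succeq_Ku$. This yields a familiar form of complementary slackness.

**Lemma 1.** *If $f$ is dual feasible, $\mathcal A\xi\succeq_Ku$ and $\mathcal A\xi'\succeq_Kb-u$, then*

$$f(b)-\operatorname{cost}(\xi')\le f(u)\le\operatorname{cost}(\xi).$$

**Proof.** Combine weak duality with $f(b)\le f(u)+f(b-u)$. ∎

**Computational graphs.** The sources of a graph are the coordinates of its input, the data of the program, and finitely many real constants, called its *parameters*. The other nodes are evaluated in turn and may take complex values.

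**Definition 1 (Order).** A node has *order at most* $\rho$ if, for every tuple $\mathbf a$ of incoming values, its value is algebraic over $\mathbb Q(\mathbf a,z,e^z)$ for some $z\in\mathbb C^{k}$, $k\le\rho$, that solves a system

$$Q_1(z,e^z)=\dots=Q_k(z,e^z)=0$$

with nonsingular Jacobian in $z$. Here the $Q_i$ are polynomials over $\mathbb Q(\mathbf a)$, and they may depend on $\mathbf a$ in any way. A graph has order at most $\rho$ if all of its nodes do.

Order 0 includes arithmetic, ReLU, comparisons, rounding and rational constants. It also includes every semialgebraic map defined over $\mathbb Q$, and hence linear and semidefinite programming layers of any size. Graphs of order 1 can use $\exp$, $\log$, sigmoids, softmax and trigonometric functions.

**Tame topology.** We use two results of Wilkie (1996). By model completeness, every set definable without constants in $\mathbb R_{\exp}$ is a projection of the real zero set of a function $Q(z,e^z)$, where $Q$ is an integer polynomial. By his Theorem 5.1, if $k\subseteq\mathbb R$ is a field and a function in $k[z,e^z]$ has a real zero, then one of its zeros is a nonsingular solution of a square system from $k[z,e^z]$.

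**Proposition 1.** *Every real-valued function $\varphi$ definable without constants in $\mathbb R_{\exp}$ is a node of finite order.*

**Proof.** The first result gives $\rho$ and $Q$ such that $\varphi(\mathbf a)=y$ exactly when $Q(\mathbf a,z,e^z)=0$ for some $z\in\mathbb R^\rho$ with $z_1=y$. Apply the second result with $k=\mathbb Q(\mathbf a)$. ∎

**Exponential fields.** We write $\operatorname{td}$ for transcendence degree and $F^{\rm alg}$ for algebraic closure in $\mathbb C$. Spans and dimensions are taken over $\mathbb Q$ unless stated otherwise.

**Theorem 1 (Ax 1971; in this form, Kirby 2010, Thm. 1.2 and Rem. 3.4).** *There is a countable algebraically closed field $C\subset\mathbb C$, closed under $\exp$, such that*

$$\operatorname{td}\big(C(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})/C\big)\ge k+1$$

*whenever $k\ge1$ and $z_1,\dots,z_k$ are linearly independent modulo $C$.*

Fix $\tau\in[2,3]\setminus C$ and let $B=C(\tau,e^\tau)^{\rm alg}$. An *extension* is an algebraically closed field $F$ with $B\subseteq F\subset\mathbb C$ and $\operatorname{td}(F/B)<\infty$. Define the $\mathbb Q$-vector space $L(F)$ and the *predimension* $\delta(F)$ by

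$$L(F)=\{v\in F:e^v\in F\},\qquad \delta(F)=\operatorname{td}(F/B)-\dim L(F)/L(B).$$

Theorem 1 gives $\operatorname{td}(B/C)=2$ and $L(B)=C+\mathbb Q\tau$, and hence

$$\delta(F)\ge0\quad\text{for every extension }F.\tag{2}$$

Under Schanuel's conjecture, (2) also holds with $B=\mathbb Q^{\rm alg}$, for which $L(B)=\{0\}$. In that case we may take $\tau=2$. We call $\tau$ *admissible* in either case.

**Binarized neural networks.** We use the MIP of Bah and Kurtz (2020), with two hidden neurons and one output neuron. Weights lie in $[-1,1]$, and each layer has one threshold $\lambda\in[-1,1]$. For every sample, a neuron with preactivation $a$ and activation $\chi\in\{0,1\}$ contributes the rows

$$M(\chi-1)\le a-\lambda\le M\chi-\varepsilon,\tag{3}$$

where the integer $M$ is at least $1+|a|$ for all weights. A fixed rational $\varepsilon\in(0,\frac12]$ replaces the strict inequality, as in their computations. Products of weights and activations are linearized in the usual way. The number of errors is $m_++\operatorname{cost}(\xi)$, where $m_+$ counts the labels equal to 1. Thus $f$ *certifies the loss* $m_++f(b)$.

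## Main Result

Let $\mathcal E=\operatorname{cl}\{k\in\mathbb R^3:k_2>0,\ k_1\ge k_2e^{k_3/k_2}\}$ be the exponential cone. For every real $\sigma$, its points satisfy the tangent inequality

$$k_1\ge e^\sigma\big(k_3+(1-\sigma)k_2\big).\tag{4}$$

Put $N=2^n$ and $\langle x\rangle=\sum_{l=1}^n2^{l-1}x_l$.

**Definition 2.** For $n,q\ge1$, the program $\mathrm{MIP}(n,q,\tau)$ has two halves.

- The *left half* has variables $x\in\{0,1\}^n$ and $y\in[0,N+2]^q$, cost $-y_1$, and constraints
$$(1+y_{i+1},\,1,\,y_i)\in\mathcal E\quad(i<q),\qquad(\tau+\langle x\rangle-y_1,\,1,\,y_q)\in\mathcal E.$$
- The *right half* has variables $x'\in\{0,1\}^n$, $s\in[0,1]^n$, $\pi_0,\dots,\pi_q\in[0,1]$ and $\zeta\in[0,N+2]^q$. Its cost is $\sum_i\zeta_i-\pi_0+\tau\pi_q+\langle s\rangle$, and its constraints are
$$(\pi_i,\,\pi_{i-1},\,-\zeta_i)\in\mathcal E\quad(1\le i\le q),\qquad\pi_0+\pi_q=1,$$
$$s_l\le x'_l,\qquad \pi_q-1+x'_l\le s_l\le\pi_q\quad(1\le l\le n).$$

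The program minimizes the sum of the two costs, subject also to $x-x'\ge0$ and $x'-x\ge0$.

**Theorem 2.** *Let $q\ge2$ and let $\tau$ be admissible. Among graphs of order less than $q$ that compute an optimal dual function of $\mathrm{MIP}(n,q,\tau)$, the least number of parameters is exactly $2^n$. It is attained by a graph of order 1. With order $q$, no parameters are needed.*

**Prescribed values.** For $0\le j<N$, consider the system

$$e^{\omega_{j,i}}=1+\omega_{j,i+1}\quad(i<q),\qquad e^{\omega_{j,q}}=\tau+j-\omega_{j,1}.\tag{5}$$

The first $q-1$ equations make $\omega_{j,1}+e^{\omega_{j,q}}$ a continuous, increasing, unbounded function of $\omega_{j,1}$ that equals 1 at 0. So (5) has a unique real solution, and its coordinates lie in $(0,N+2)$. Write $\alpha_j=\omega_{j,1}$.

**Proposition 2.** *The program $\mathrm{MIP}(n,q,\tau)$ is nice and has value 0. There are vectors $u_0,\dots,u_{N-1}$ with entries in $\mathbb Z+\mathbb Z\tau$ such that every optimal dual function satisfies $f(u_j)=-\alpha_j$.*

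**Proof.** Fix $x=x'=t$ with $\langle t\rangle=j$, and drop the index $j$ from $\omega$.

In the left half, (4) with $\sigma=\omega_i$ gives

$$y_{i+1}-\omega_{i+1}\ge e^{\omega_i}(y_i-\omega_i)\quad(i<q),\qquad \omega_1-y_1\ge e^{\omega_q}(y_q-\omega_q).$$

These inequalities exclude $y_1>\omega_1$, and $y=\omega$ is feasible. The left half therefore has minimum $-\alpha_j$.

In the right half, $\langle s\rangle=j\pi_q$. Inequality (4) with $\sigma=-\omega_i$ gives $\zeta_i\ge(1+\omega_i)\pi_{i-1}-e^{\omega_i}\pi_i$. By (5), these inequalities telescope to

$$\sum_i\zeta_i\ge(1+\omega_1)\pi_0-(\tau+j-\omega_1)\pi_q,$$

so the cost is at least $\omega_1$. Equality holds for $\pi_{i-1}=e^{\omega_i}\pi_i$ and $\zeta_i=\omega_i\pi_{i-1}$, scaled so that $\pi_0+\pi_q=1$. This point is feasible, so the right half has minimum $\alpha_j$.

The program is thus feasible with value 0, and it is nice. Order its rows so that $b=(b_{\rm left},b_{\rm right},0,0)$, and set $u_j=(b_{\rm left},0,t,-t)$. Let $\xi$ and $\xi'$ be the left and right minimizers, padded with zeros. Then $\mathcal A\xi\succeq_Ku_j$ and $\mathcal A\xi'\succeq_Kb-u_j$. Lemma 1 gives $f(u_j)=-\alpha_j$. ∎

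**The upper bound.** We combine an exact penalty with polyhedral outer approximation (cf. Coey, Lubin and Vielma 2020).

**Lemma 2.** *Let (1) be feasible and linear, with data in a field $k\subseteq\mathbb R$. Suppose that its rows include $0\le x\le1$ and bounds on $y$. Then some optimal dual function is computed by arithmetic, maxima and rounding from constants in $k$.*

**Proof.** For each binary $x$, linear programming duality gives a vector $\mu_x\ge0$ over $k$ with $G^T\mu_x=g$ and $c^Tx+\mu_x^T(b-Ax)\ge z^*$. If $x$ has no feasible completion, this holds because the dual linear program is feasible and unbounded.

Let $u_l^-$ and $u_l^+$ be the coordinates of $u$ in the rows $x_l\ge0$ and $-x_l\ge-1$. For an integer $R>0$, put

$$\Gamma(u)=\max_{x\text{ binary}}\mu_x^Tu+R\sum_l\max(u_l^-,u_l^+),\qquad f(u)=\min_{x\in\mathbb Z^{n_1}}\{c^Tx+\Gamma(u-Ax)\}.$$

In $\Gamma(u-Ax)$, the $l$-th penalty equals $R\,|x_l-\frac12(u_l^--u_l^+)|$ plus a term free of $x$. Choose $R$ larger than the Lipschitz constant of the non-penalty terms in each $x_l$. The minimum is then attained by rounding each $\frac12(u_l^--u_l^+)$ up or down. This gives a finite formula for $f$, and it shows that $f(0)=0$ and $f(b)\ge z^*$.

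Since $\Gamma$ is subadditive and non-decreasing, so is $f$. Finally, $f(u+\mathcal A\xi)=f(u)+\operatorname{cost}(\xi)$, which gives the conditions on the columns. ∎

**The lower bound.** We first show that evaluating a node cannot raise the predimension. The argument is standard (cf. Kirby 2010, Prop. 4.7).

**Lemma 3.** *Let $F$ be an extension. Let $z\in\mathbb C^k$ be a nonsingular solution of a system as in Definition 1, with coefficients in $F$, and let $F'=F(z,e^z)^{\rm alg}$. Then $\operatorname{td}(F'/F)\le k$ and $\delta(F')\le\delta(F)$.*

**Proof.** Say that $z_1,\dots,z_h$ form a basis of the span of $z$ modulo $L(F)$. It suffices to show that $\operatorname{td}(F'/F)\le h$. The derivations of $F'$ that vanish on $F$ form an $F'$-space of dimension $\operatorname{td}(F'/F)$. If this exceeds $h$, some nonzero derivation $D$ satisfies $De^{z_i}=e^{z_i}Dz_i$ for $i\le h$.

The map $v\mapsto e^{-v}De^v-Dv$ is $\mathbb Q$-linear on $L(F')$ and vanishes on $L(F)$, so the same identity holds for all $i$. Applying $D$ to the system shows that $Dz$ lies in the kernel of its Jacobian. Thus $Dz=0$ and $D=0$, a contradiction. ∎

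For an extension $F$, both $\mathbb C/F$ and $\mathbb C^\times/F^\times$ are $\mathbb Q$-vector spaces. The next lemma says that independent numbers cannot have small rank in both.

**Lemma 4.** *Let $p_1,\dots,p_k\notin F$ be algebraically independent over $\mathbb Q$. Let $a$ be their rank in $\mathbb C/F$, let $m$ be their rank in $\mathbb C^\times/F^\times$, and let $d=\operatorname{td}(F(p)/F)$. Then $a+m\ge k+d$.*

**Proof.** Order the $p_i$ so that the first $d$ form a transcendence basis over $F$ and the first $a$ form a basis of their span in $\mathbb C/F$. A derivation $D$ of $F(p)$ over $F$ can be prescribed freely on $p_1,\dots,p_d$. Each $Dp_i$ is a nonzero linear function of these $d$ values, because $p_i$ is transcendental over $F$. Choose the values to be *rational* and such that every $Dp_i\neq0$.

Every $Dp_i$ lies in the span of $Dp_1,\dots,Dp_a$, and hence in $\mathbb Q(Dp_{d+1},\dots,Dp_a)$. The numbers $Dp_i/p_i$ span a space of dimension at most $m$. So all the quotients $p_i=Dp_i/(Dp_i/p_i)$ lie in a field generated over $\mathbb Q$ by $a-d+m$ elements. Hence $k\le a-d+m$. ∎

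We call $\{j\}\times\{1,\dots,q\}$ the $j$-th *block* of indices. For an index $\iota$, let $\iota^+$ and $\iota^-$ be its cyclic successor and predecessor in its block. Put $p_\iota=\omega_\iota-\beta_\iota$, where $\beta_{j,1}=\tau+j$ and all other $\beta_\iota$ equal $-1$. Then (5) gives

$$e^{\omega_\iota}=|p_{\iota^+}|.$$

A block is *complete in* $F$ if all its $\omega_\iota$ lie in $F$. They then lie in $L(F)$.

Given an extension $F$ and a union $I$ of blocks, define

$$S=\{\iota\in I:\omega_\iota\notin F\},\qquad T^\pm=\{\iota\in S:\iota^\pm\notin S\}.$$

For $T\subseteq S$, let $a(T)$, $m(T)$ and $d(T)$ be the two ranks and the transcendence degree of $(p_\iota)_{\iota\in T}$ over $F$. Clearly $a(T),m(T)\ge d(T)$. Let $h$ be the rank of $(\omega_\iota)_{\iota\in I}$ modulo $L(F)$.

The linear map $v\mapsto(v,e^v)\in\mathbb C/F\oplus\mathbb C^\times/F^\times$ has kernel $L(F)$. So $h$ is the dimension of the space $V$ spanned by the classes of the pairs $(p_\iota,p_{\iota^+})$, $\iota\in I$. The first projection of $V$ has rank $a(S)$, and its kernel contains the pairs with $\iota^+\in T^-$. The second projection is symmetric. Therefore

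$$h\ge a(S)+m(T^-),\qquad h\ge m(S)+a(T^+).\tag{6}$$

**Lemma 5.** *The $qN$ numbers $p_\iota$ are algebraically independent over $B$.*

**Proof.** We first show that no block is complete in $B$. For $B=\mathbb Q^{\rm alg}$, this follows from $L(B)=\{0\}$. Otherwise, the numbers $\omega_\iota$ of a complete block lie in $C+\mathbb Q\tau$, and by (5) their exponentials lie in $C(\tau)$. Since $e^\tau$ is transcendental over $C(\tau)$, all these $\omega_\iota$ lie in $C$. The last equation of (5) then gives $\tau\in C$, which is false.

Now take $F=B$, let $I$ contain all blocks, and write $d=d(S)$. Applying (2) to $B(\omega)^{\rm alg}$ gives $d\ge h$. With (6), this forces

$$h=a(S)=m(S)=d,\qquad T^-=\emptyset.$$

Every block meets $S$, so $T^-=\emptyset$ implies $S=I$.

Since $a(S)=d$, each $p_\iota$ is a polynomial of degree one over $B$ in $d$ algebraically independent elements. Call $p_\iota$ and $p_\kappa$ *proportional* if $p_\iota/p_\kappa\in B$. By unique factorization, there are exactly $m(S)=d$ proportionality classes. Representatives of these classes generate $B(\omega)$, so they are algebraically independent over $B$. It follows that $p_\iota-p_\kappa\in B$ is possible only within one class, and then only if $p_\iota=p_\kappa$.

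Since $h=m(S)$, the second projection of $V$ is injective. If $p_\iota$ and $p_\kappa$ are proportional, we therefore have $p_{\iota^-}-p_{\kappa^-}\in B$, and hence $p_{\iota^-}=p_{\kappa^-}$. By iteration, the cyclic sequences of $p$ starting at $\iota$ and at $\kappa$ coincide. So do those of $\omega$, because $e^{\omega_\iota}=|p_{\iota^+}|$, and so do those of $\beta=\omega-p$. Each value $\tau+j$ occurs only once among the $\beta$, so $\iota=\kappa$. All classes are singletons, and $d=qN$. ∎

The next lemma is the central step: each block that is completed costs one unit of predimension.

**Lemma 6.** *Let $q\ge2$. Let $I$ consist of $r$ blocks, none complete in the extension $F$, and let $F''=F(\omega_\iota:\iota\in I)^{\rm alg}$. If $\operatorname{td}(F''/F)<q$, then $\delta(F'')\le\delta(F)-r$.*

**Proof.** Write $d=d(S)=\operatorname{td}(F''/F)$. As $\delta(F'')\le\delta(F)+d-h$, we must show that $h\ge d+r$. By Lemma 5, we may apply Lemma 4 to every subset of $S$.

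Suppose first that no block is contained in $S$. Then every block meets $T^-$, so $|T^-|\ge r$. Extending an additive basis from $T^-$ to $S$ shows that $a(S)-a(T^-)\ge d-d(T^-)$. By (6) and Lemma 4,

$$h\ge d+\big(a(T^-)+m(T^-)-d(T^-)\big)\ge d+r.$$

Suppose next that some block is contained in $S$, and let $T=T^-\cap T^+$. If a block has only one index in $S$, that index lies in $T$. So every block contributes at least 2 to $|S|+|T|$, and one contributes $q$. Adding the two inequalities (6) and applying Lemma 4 to $S$ and $T$ gives

$$2h\ge|S|+d+|T|\ge q+2(r-1)+d\ge2(d+r)-1.$$

Since $h$ is an integer, $h\ge d+r$. ∎

**Proof of Theorem 2.** *Lower bound.* Let a graph of order less than $q$, with parameters $\theta_1,\dots,\theta_P$, compute an optimal dual function. Let $J(F)$ be the number of blocks complete in $F$, and put

$$\Phi(F)=\delta(F)+J(F).$$

Start from $F_0=B(\theta)^{\rm alg}$, which contains the data and the entries of every $u_j$. By Lemma 5, $\delta(F_0)\le P-qJ(F_0)$, so $\Phi(F_0)\le P$.

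Evaluate the graph at $u_0,\dots,u_{N-1}$, one node at a time. At each node, pass from the current field $F$ to $F'=F(z,e^z)^{\rm alg}$, which contains the value of the node. Suppose that $r$ blocks become complete. Let $F''\subseteq F'$ be the algebraic closure of the field that they generate over $F$.

Lemma 3 gives $\operatorname{td}(F''/F)\le\operatorname{td}(F'/F)<q$. Applying Lemma 3 over $F''$, and then Lemma 6, we get

$$\delta(F')\le\delta(F'')\le\delta(F)-r.$$

Thus $\Phi$ never increases.

By Proposition 2, the field eventually contains every $\alpha_j$. Further exponentials, which have order $1<q$, then complete every block by (5). For the final field $F$, inequality (2) gives $N\le\Phi(F)\le P$.

*Upper bound.* Replace each cone constraint by the inequalities (4) for all $\sigma=\pm\omega_\iota$. This gives a linear MIP $H\mathcal A\xi\ge Hb$ over the field $\mathbb Q(\tau,\omega)$, where the rows of $H$ lie in the dual cone of $K$. Its value is still 0, because the lower estimates in Proposition 2 used only these tangents. If $\tilde f$ is its dual function from Lemma 2, then $u\mapsto\tilde f(Hu)$ is an optimal dual function of $\mathrm{MIP}(n,q,\tau)$.

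Its constants can be computed from $\tau$ and the $N$ parameters $\alpha_j$ by arithmetic and exponentials. Moreover, the Jacobian of (5) has determinant $1+\prod_ie^{\omega_{j,i}}\ne0$. Nodes of order $q$ can therefore compute the $\alpha_j$ with no parameters. ∎

**Corollary 1.** *Fix finitely many functions definable in $\mathbb R_{\exp}$, and let $\tau$ be admissible. Any graph that is built from these functions and nodes of order at most 1, and that computes an optimal dual function of $\mathrm{MIP}(n,n,\tau)$, has at least $2^n-O(1)$ parameters.*

**Proof.** Treat the finitely many real constants in the definitions as additional parameters. By Proposition 1, the order is bounded independently of $n$, so Theorem 2 applies for all large $n$. ∎

**Binarized networks.** Lemma 1 also constrains dual functions that are far from optimal.

**Theorem 3.** *For $k=1,2$, let $X_k\subseteq\{0,1\}^{\nu_k}$ be nonempty and defined by $\kappa_k$ integer linear inequalities, and let $E_k$ be an integer matrix with $\ell$ rows. Suppose that $E_1X_1\cap E_2X_2=\emptyset$. Then there are a training set with $O(\nu_1+\nu_2+\kappa_1+\kappa_2+\ell)$ samples and an affine map $\Lambda$, both rational and of polynomial encoding length, with the following properties. The optimal loss of the three-neuron network is positive, and every dual feasible $f$ satisfies*

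$$m_++f(\Lambda(t))\le0\quad(t\in E_1X_1),\qquad f(\Lambda(t))\ge f(b)\quad(t\in E_2X_2).$$

**Proof.** Let $v=(v^1,v^2)$. Write the constraints of $X_1$ and $X_2$, the bounds $0\le v\le1$, and the *links* $E_1v^1=E_2v^2$ as inequalities $\gamma^Tv\le\gamma_0$.

Let $[\sigma,\sigma';\gamma]$ denote the point $(\frac{\sigma-\sigma'}2,\frac{\sigma+\sigma'}2,\gamma)$. At this point, the hidden weights $w_1=(1,1,v)$ and $w_2=(-1,1,v')$ give preactivations $\sigma+\gamma^Tv$ and $\sigma'+\gamma^Tv'$. The samples are:

- **(a)** the origin with label 0, and $(\pm\varepsilon,0,0)$ and $(\pm\frac\varepsilon2,\frac\varepsilon2,0)$ with label 1;
- **(b)** for each inequality, $[-\gamma_0,-\|\gamma\|_1;\gamma]$ with label 0;
- **(c)** for each unit vector $e_l$, $[\varepsilon-1,\varepsilon-1;e_l]$ and $[\varepsilon,\varepsilon;-e_l]$ with label 1.

Suppose that some feasible solution makes no error. At the origin, (3) shows that the hidden threshold satisfies $\lambda\le0$ or $\lambda\ge\varepsilon$. Replacing $(w_1,w_2,\lambda)$ by $(-w_1,-w_2,\varepsilon-\lambda)$ complements the hidden activations, and the output remains a threshold function of them. So we may assume that $\lambda\ge\varepsilon$ and that neither neuron fires at the origin.

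Some neuron must fire at each of $(\pm\varepsilon,0,0)$. This forces $\lambda=\varepsilon$ and, after renaming the neurons, $w_{11}=1$ and $w_{21}=-1$. The output is now 0 on the pattern $(0,0)$ and 1 on $(1,0)$ and $(0,1)$. Being a threshold function, it is the disjunction. The remaining samples (a) force $w_{12}=w_{22}=1$.

The samples (b) show that $v$ satisfies all the inequalities. The samples (c) show that $\max(v_l,v'_l)\ge1$ and $\min(v_l,v'_l)\le0$, so $v$ is binary. This contradicts $E_1X_1\cap E_2X_2=\emptyset$. The optimal loss is therefore positive.

Now take any $v^1\in X_1$ and $v^2\in X_2$. Use the hidden weights above with $v'=\mathbf 1-v$, and set both thresholds and both output weights to $\varepsilon$. Set the outputs equal to the labels. Give the hidden activations their true values on (a) and (c) and the value 0 on (b), and set the product variables accordingly.

The resulting vector splits as $\xi^0+\xi^1(v^1)+\xi^2(v^2)$. Here $\xi^k$ holds the hidden weights on the coordinates of $v^k$, together with the hidden activations and products of the corresponding samples (c). The remainder $\xi^0$ is constant. The three costs are $-m_+$, $0$ and $0$.

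This vector satisfies every row, except possibly the rows (3) of the first neuron at the samples that come from links. In such a row $i$, the vector $\xi^0$ alone is feasible. For some $l$, $\xi^1$ contributes $\pm(E_1v^1)_l$ and $\xi^2$ contributes $\mp(E_2v^2)_l$. For these rows, set $\Lambda_i(t)=(\mathcal A\xi^0)_i\pm t_l$. For all other rows, set

$$\Lambda_i(t)=\min_{v^1\in X_1}\big(\mathcal A(\xi^0+\xi^1(v^1))\big)_i.$$

Then $\mathcal A(\xi^0+\xi^1(v^1))\ge\Lambda(E_1v^1)$ and $\mathcal A\xi^2(v^2)\ge b-\Lambda(E_2v^2)$. Weak duality and subadditivity give the two claims, as in Lemma 1. ∎

**Corollary 2.**

1. *There are training sets with $O(n)$ samples and positive optimal loss for which no dual feasible function certifying a positive loss is piecewise affine with fewer than $2^n$ pieces on a certain fixed segment. A ReLU network with $D$ hidden layers of width $W$ that agrees with such a function on this segment has $(W+1)^D\ge2^n$.*
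2. *Suppose that every rational training set with positive optimal loss has a dual feasible $f$ that certifies a positive loss, and for which Boolean circuits decide whether $m_++f(u)>0$ in size bounded by a fixed polynomial in the lengths of the training set and of the rational vector $u$. Then any two disjoint NP languages are separated by polynomial-size circuits. In particular, factoring has polynomial-size circuits.*

**Proof.** For the first part, use binary expansions to make $E_1X_1$ the even and $E_2X_2$ the odd integers in $[0,2^{n+1})$. The values $m_++f(\Lambda(t))$ at these integers are alternately nonpositive and positive. An affine piece contains at most two of these integers. Along a line, each hidden layer cuts each piece into at most $W+1$ pieces (cf. Telgarsky 2016).

For the second part, let $X_k$ encode the accepting computations of the $k$-th verifier on inputs of a given length, and let $E_k$ select the input bits. If one $X_k$ is empty, separation is trivial. Otherwise, Theorem 3 gives the separating circuit. For factoring, separate the pairs $(Z,i)$ according to the $i$-th bit of the least prime factor of $Z$. ∎

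## An Example

The smallest case shows why algebraic independence alone does not prove Theorem 2. Take $n=q=1$. Every optimal dual function takes the values $-\alpha_0$ and $-\alpha_1$, where

$$\alpha_0+e^{\alpha_0}=\tau,\qquad\alpha_1+e^{\alpha_1}=\tau+1.$$

By Lemma 5, these numbers are algebraically independent over $\mathbb Q(\tau)$. A graph of order 0 therefore needs two parameters.

With an exponential node, one parameter suffices. Put $\theta=\alpha_1-\alpha_0$. Then $e^\theta(\tau-\alpha_0)=\tau+1-\alpha_0-\theta$, so

$$\alpha_0=\tau-\frac{1-\theta}{e^\theta-1},\qquad\alpha_1=\alpha_0+\theta.$$

For $\tau=2$, the single number $\theta\approx0.349$ yields both $\alpha_0\approx0.443$ and $\alpha_1\approx0.792$. Pairing the values in this way halves the number of parameters for every $n$.

For $q=2$, the corresponding equations are $\alpha_j+\exp(e^{\alpha_j}-1)=\tau+j$. Theorem 2 shows that now no identity built from algebraic operations, exponentials and logarithms saves even one parameter, however long the identity is.

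## Conclusions and Limitations

A finite parametrization of an optimal subadditive dual can require one real number for every feasible integer assignment. For our family, both this number and the order at which the bound collapses are exact. In this model, an output-sensitive algorithm for constructing the dual would still take exponential time.

Theorem 2 has three limitations. First, it concerns exact optimality, and it needs a nonlinear cone, since by Lemma 2 linear programs of this kind need no parameters beyond their data. Second, it is unconditional only for $\tau$ outside a countable set. For $\tau=2$ we rely on Schanuel's conjecture, as do the earlier results on a single root. Third, Corollary 1 does not cover larger structures such as $\mathbb R_{\rm an,exp}$.

For BNNs, our bounds hold for every positive certified loss, but the unconditional one weakens with depth. A superpolynomial bound at every depth, with no complexity assumption, remains open.
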